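\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\lt}{\tilde{\lambda}}

\title{A Short Proof of Universal Approximation for\\
Poisson Process Intensity Models based on Measure Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized intensity of a non-homogeneous Poisson process can be modeled by
pulling back a reference density through a neural autoregressive flow. Ng and
Zammit-Mangion showed that this model approximates, uniformly on compact sets,
every positive continuous density on $\R^d$ whose weak derivatives up to order
$d+1$ are integrable. We give a short, elementary proof of their theorem.
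Restricting both densities to compact boxes removes the need for a regularity
theory of transport maps. A single identity, obtained by computing one
probability in two ways, then gives an explicit formula for the parameters of
the flow and controls the map together with its Jacobian determinant. The proof
applies to every continuous density, so neither positivity nor the Sobolev
condition is needed.
\end{abstract}

\noindent\textbf{Keywords:} Poisson Point Process; Measure Transport; Neural
Autoregressive Flow; Universal Approximation.

\section{Introduction}

A non-homogeneous Poisson process (NHPP) on $\mathcal X\subset\R^d$ with
integrable intensity $\lambda(\cdot)$ is determined by its expected number of
points and by its \emph{process density}
$\lt(\cdot)=\lambda(\cdot)/\int_{\mathcal X}\lambda(x)\intd x$.
\citet{Ng2023} model the process density using the neural autoregressive flows of
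\citet{Huang2018}. Their main theorem (Theorem~3.1 in the arXiv version) concerns
a positive continuous process density whose weak derivatives up to order $d+1$
are integrable over $\R^d$. It states that such a density is a limit of model
densities, uniformly on compact sets, and that one triangular map suffices.

Other universality results for these flows use different modes of convergence.
\citet{Huang2018} prove convergence in distribution, and
\citet[Appendix~E.3]{Ishikawa2022} prove uniform approximation of the maps.
Neither property implies convergence of the densities, which also involve
derivatives of the maps. For related architectures, \citet{DeCao2019} and
\citet{Li2020} give informal sketches, and \citet{Zech2022} obtain rates for
analytic densities on a cube.

The only proof of the theorem that we know of is the original one. It takes a
continuously differentiable triangular map on $\R^d$ from
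\citet[Lemma~2.6]{Bogachev2005}, which is where the Sobolev condition enters. It
approximates the derivative of each one-dimensional section of this map using a
result of \citet{Nestoridis2007}, integrates with control of the tails, and
passes the estimates through the logit function in a further lemma. It then
argues, with the help of a finite cover, that the parameters can be selected
continuously across sections with a bounded number of sigmoids. Finally, it
replaces the parameters by networks.

Here, we also approximate an exact triangular map, but we need neither of the two
cited results, and no selection argument. First, we transport only between
compact boxes, where the exact map is given by elementary integrals. Second, we
give all sigmoids the same weight and slope, and center them at equally spaced
quantiles. The parameters are then continuous by their definition, and the
sigmoid sum is a Riemann sum for a convolution, so it converges together with its
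derivative.

The ingredients have precedents. The exact map is that of \citet{Rosenblatt1952}
and \citet{Knothe1957}; see \citet[Section~2]{Zech2022} for its form on a cube.
\citet{Huang2018} center sigmoids at quantiles to approximate function values, and
\citet{Ishikawa2022} adapt that result by extending a monotone function to a
larger interval, as we do. \citet[Section~5]{Norets2010} uses equal-probability
partitions to approximate conditional densities by normal mixtures in
Kullback--Leibler divergence. The convolution estimate is the usual one for kernel
smoothing \citep{Parzen1962}. Our contribution is to combine these devices into a
short proof of the uniform statement.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states
the theorem and outlines its proof. Section~\ref{sec:ill} illustrates its scope,
and Section~\ref{sec:conc} concludes. The complete proof is in
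Appendix~\ref{app}.

\section{Measure Transport with Neural Autoregressive Flows}
\label{sec:model}

\subsection{Triangular Maps and Reference Densities}
\label{sec:tri}

For $x=(x^{(1)},\dots,x^{(d)})'$, write $x^{(<k)}=(x^{(1)},\dots,x^{(k-1)})'$,
and let $\nabla_k$ denote differentiation in $x^{(k)}$. A map $T(\cdot)$ is
\emph{triangular} if its $k$th component $T^{(k)}$ depends only on $x^{(<k)}$ and
$x^{(k)}$. For such a map we write
\[
\det(\nabla T)=\prod_{k=1}^d\nabla_kT^{(k)} .
\]
This product is the Jacobian determinant whenever $T(\cdot)$ is differentiable.
No off-diagonal derivatives will be needed.

A \emph{box} is a product of $d$ nondegenerate intervals. A \emph{reference
density} is a probability density $\eta(\cdot)$ that is positive and continuous
on an open box $\mathcal Z$, possibly all of $\R^d$, and is zero elsewhere.
Examples are the standard Gaussian density, which \citet{Ng2023} use in their
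proof, and the uniform density on $(0,1)^d$.

\subsection{Parameterization by Conditional Networks}

Let $\sigma(t)=1/(1+e^{-t})$, and define
\begin{equation}\label{eq:S}
S(t;\theta)=\sigma^{-1}\Big(\sum_{j=1}^M w_j\,\sigma(a_jt+b_j)\Big),
\qquad a_j>0,\quad w_j>0,\quad \sum_{j=1}^Mw_j=1 .
\end{equation}
The vector $\theta\in\R^{3M}$ lists the log-weights (before normalization), the
log-slopes $\log a_j$, and the biases $b_j$. A \emph{neural autoregressive flow},
or simply a \emph{flow}, is a triangular map with components
\begin{equation}\label{eq:T}
T^{(k)}(x)=S\big(x^{(k)};\theta_k(x^{(<k)})\big),\qquad k=1,\dots,d,
\end{equation}
where $\theta_1$ is constant and $\theta_2(\cdot),\dots,\theta_d(\cdot)$ belong to
a given class of \emph{conditional networks}. Each $S(\cdot\,;\theta)$ is an
increasing bijection of $\R$, so every flow is a bijection of $\R^d$.

The class of networks is \emph{universal} if its members uniformly approximate
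every continuous vector-valued function on a compact cube. Feedforward networks
with one sigmoid hidden layer and an affine output layer are universal
\citep{Cybenko1989}, and they give smooth flows. We call them \emph{sigmoid
networks}.

\section{Universal Approximation of the Process Density}
\label{sec:main}

We regard a process density as a probability density on $\R^d$ that vanishes
outside $\mathcal X$.

\begin{theorem}\label{thm}
Consider an NHPP whose process density $\lt(\cdot)$ is continuous on $\R^d$. For
any reference density $\eta(\cdot)$ and any universal class of conditional
networks, there are flows $T_1(\cdot),T_2(\cdot),\dots$ of the form
\eqref{eq:S}--\eqref{eq:T} such that
\[
\eta(T_i(\cdot))\det(\nabla T_i(\cdot))\longrightarrow\lt(\cdot)
\]
uniformly on every compact subset of $\R^d$. With sigmoid networks, each flow can
be chosen to have weights $w_j=1/M$ and one constant slope $a_j=a$.
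\end{theorem}

Theorem~\ref{thm} contains the theorem of \citet{Ng2023}. When $\mathcal X=\R^d$,
we have simply dropped two hypotheses. When $\mathcal X$ is smaller, their Sobolev
condition over $\R^d$ implies that $\lt(\cdot)$, identified as usual with its
continuous version, is continuous on all of $\R^d$.

\medskip
\noindent\emph{Outline of the proof of Theorem~\ref{thm}}
\begin{enumerate}
\item Add a small constant to $\lt(\cdot)$, restrict both densities to large
compact boxes, and renormalize. Lemma~\ref{lem:box} gives an exact triangular map
$R(\cdot)$ between the resulting densities.
\item View $\sigma(R^{(k)})$ as a distribution function in $x^{(k)}$.
Lemma~\ref{lem:sig} shows that an average of sigmoids centered at its quantiles
approximates both this function and its derivative.
\item The model density is a continuous function of these values and derivatives,
so the approximation carries over to it. It persists when networks replace the
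quantiles.
\end{enumerate}

\section{Illustrations}
\label{sec:ill}

This section shows how far Theorem~\ref{thm} reaches. It is not used in the proof.

\subsection{A Density with No Smooth Triangular Transport}

On $\R^2$, take $\lt(s,t)\propto\exp\{-s^2(1+t^4)\}$. This function is positive
and analytic. It is integrable because its integral over $s$ is proportional to
$(1+t^4)^{-1/2}$. Its first marginal is proportional to $|s|^{-1/2}e^{-s^2}$,
which is unbounded near zero.

If an increasing triangular map $R(\cdot)$ pushes $\lt(\cdot)$ forward to the
standard Gaussian density, then $\Phi\circ R^{(1)}$ is the distribution function
of this marginal, where $\Phi$ is the standard Gaussian distribution function.
Hence $R(\cdot)$ cannot be continuously differentiable. The global map with which
the original proof begins therefore does not exist here, yet Theorem~\ref{thm}
applies.

\subsection{Densities that Jump at the Boundary of the Domain}

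Suppose that $\lt(\cdot)$ is continuous only as a function on a Borel set
$\mathcal X$, as for a homogeneous process on a cube. It can still be approximated
uniformly on any compact $K\subset\mathcal X$.

To see this, choose a compact set $K'$ with $K\subset K'\subset\mathcal X$ and
$\int_{K'}\lt>1-\epsilon$. By Tietze's theorem, the restriction of $\lt(\cdot)$ to
$K'$ has a bounded nonnegative continuous extension to $\R^d$. Multiply this
extension by $\max\{0,1-n\operatorname{dist}(x,K')\}$. For large $n$, the product
has integral $m\in(1-\epsilon,1+\epsilon)$. Dividing by $m$ gives a continuous
density on $\R^d$ that equals $\lt(\cdot)/m$ on $K$. Now apply Theorem~\ref{thm}
to this density and let $\epsilon\to0$.

\section{Conclusion}
\label{sec:conc}

The universal approximation theorem of \citet{Ng2023} follows from the Rosenblatt
transformation on a box and the identity \eqref{eq:key} below. The proof shows
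that only the biases of the flow need to depend on the preceding coordinates. With
a Gaussian reference and sigmoid networks, the model densities are continuous, and
so are their locally uniform limits. The one remaining hypothesis on the process
density is therefore also necessary in that setting.

\appendix
\section{Proof of Results}
\label{app}

Derivatives at the endpoints of an interval are one-sided. Both lemmas use the
fact that a continuous bijection between compact subsets of Euclidean spaces has a
continuous inverse.

\subsection{Two Lemmas}

The first lemma is the classical Knothe--Rosenblatt construction, which we prove
for completeness.

\begin{lemma}\label{lem:box}
Let $f$ and $g$ be positive continuous probability densities on compact boxes $Q$
and $B$, respectively. There is a continuous triangular map $R:Q\to B$ such that
each $\nabla_kR^{(k)}$ is positive and continuous, and $g(R)\det(\nabla R)=f$
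on $Q$.
\end{lemma}

\begin{proof}
Let $f_k$ be the marginal density of the first $k$ coordinates under $f$, with
$f_0=1$. Each $f_k$ is positive, and it is continuous because $f$ is uniformly
continuous. Let $F^{(k)}$ be the integral of $f_k/f_{k-1}$ in its last argument,
from the left endpoint to $x^{(k)}$. Then $F=(F^{(1)},\dots,F^{(d)})'$ is
continuous and triangular, and $\det(\nabla F)=\prod_kf_k/f_{k-1}=f$.

Each $F^{(k)}$ increases strictly from $0$ to $1$ in $x^{(k)}$, so the equation
$F(x)=v$ can be solved one coordinate at a time. Thus $F:Q\to[0,1]^d$ is a
bijection with a continuous triangular inverse. Construct $G$ from $g$ in the same
way, and set $R=G^{-1}\circ F$. Fixing $x^{(<k)}$ fixes $R^{(<k)}$, so the
one-variable inverse function rule, applied to
$G^{(k)}(R^{(<k)},R^{(k)})=F^{(k)}$, gives
\[
\nabla_kR^{(k)}=\frac{\nabla_kF^{(k)}}{(\nabla_kG^{(k)})\circ R}.
\]
These functions are positive and continuous, and their product is $f/g(R)$.
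\end{proof}

In the second lemma, $U$ is a compact cube or a single point, $r>1$, and
\[
\|h\|=\sup_{u\in U,\ |t|\le r-1}\big\{|h(u,t)|+|\nabla_th(u,t)|\big\}.
\]

\begin{lemma}\label{lem:sig}
Let $H:U\times[-r,r]\to(0,1)$ be continuous, with $\nabla_tH$ positive and
continuous. There is a continuous function $q:U\times[0,1]\to\R$ such that
\[
H_{a,M}(u,t)=\frac1M\sum_{j=1}^M\sigma\big(a\{t-q(u,j/M)\}\big)
\qquad\text{satisfies}\qquad
\lim_{a\to\infty}\lim_{M\to\infty}\|H_{a,M}-H\|=0 .
\]
\end{lemma}

\begin{proof}
Extend $H(u,\cdot)$ to a distribution function on $\R$ by setting it to $0$ for
$t\le-r-1$ and to $1$ for $t\ge r+1$, and interpolating linearly on the two gaps.
Then $(u,t)\mapsto(u,H(u,t))$ is a continuous bijection from $U\times[-r-1,r+1]$
onto $U\times[0,1]$. Write its continuous inverse as $(u,v)\mapsto(u,q(u,v))$.

Let $V$ be uniform on $[0,1]$, so that $q(u,V)$ has distribution function
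$H(u,\cdot)$. Let $L$ be independent of $V$, with distribution function $\sigma$.
Computing $\Pr\{q(u,V)+L/a\le t\}$ by conditioning on $V$, and then by
conditioning on $L$ instead, gives
\begin{equation}\label{eq:key}
H_a(u,t):=\int_0^1\sigma\big(a\{t-q(u,v)\}\big)\intd v
\;=\;\mathbb E\{H(u,t-L/a)\}.
\end{equation}

The function $H_{a,M}$ is a Riemann sum for the integral in \eqref{eq:key}. For
fixed $a$, the integrand and its $t$-derivative are uniformly continuous on
$U\times[-r,r]\times[0,1]$. Hence $\|H_{a,M}-H_a\|\to0$ as $M\to\infty$.

The expectation in \eqref{eq:key} shows that $\|H_a-H\|\to0$ as $a\to\infty$.
Indeed, $H(u,\cdot)$ is Lipschitz and is differentiable outside four points, so
dominated convergence gives $\nabla_tH_a(u,t)=\mathbb E\{\nabla_tH(u,t-L/a)\}$. Let
$h$ be either $H$ or $\nabla_tH$. Then $|h|$ is bounded by a constant $C$, and $h$
has a modulus of continuity $\omega$ on $U\times(-r,r)$. For $u\in U$,
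$|t|\le r-1$ and $0<\tau<1$,
\[
\big|\mathbb E\{h(u,t-L/a)\}-h(u,t)\big|\le\omega(\tau)+2C\Pr(|L|>a\tau).
\]
Let $a\to\infty$, and then $\tau\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
Fix $i\ge1$, and let $K=[-i,i]^d$ and $\epsilon=1/i$. It suffices to find a flow
whose density $\eta(T)\det(\nabla T)$ is within $2\epsilon$ of $\lt$ on $K$.

For $r\ge i+1$ and a compact box $B\subset\mathcal Z$, put
\[
Q=[-r,r]^d,\qquad \delta=r^{-d-1},\qquad
c=\int_B\eta\Big/\int_Q(\lt+\delta).
\]
As $r\to\infty$ and $B$ increases to $\mathcal Z$, we have $\delta\to0$ and
$c\to1$. Since $\lt$ is bounded on $K$, we can fix $r$ and $B$ so that
$|c(\lt+\delta)-\lt|<\epsilon$ on $K$. Lemma~\ref{lem:box}, with
$f\propto\lt+\delta$ on $Q$ and $g\propto\eta$ on $B$, gives a map $R:Q\to B$ with
\begin{equation}\label{eq:exact}
\eta(R)\det(\nabla R)=c(\lt+\delta).
\end{equation}

Put $H^{(k)}=\sigma(R^{(k)})$. The left side of \eqref{eq:exact} equals
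\[
\eta\big(\sigma^{-1}(H^{(1)}),\dots,\sigma^{-1}(H^{(d)})\big)
\prod_{k=1}^d\frac{\nabla_kH^{(k)}}{H^{(k)}(1-H^{(k)})},
\]
and the density of a flow $T$ is the same expression with $\sigma(T^{(k)})$ in
place of $H^{(k)}$. As a function of the $2d$ numbers $H^{(k)}$ and
$\nabla_kH^{(k)}$, this expression is continuous on the open set
$\sigma(\mathcal Z)\times\R^d$, where $\sigma$ acts coordinatewise. These numbers
stay in a compact subset of that set as $x$ ranges over $K$. Hence there is
$\gamma>0$ such that the density of $T$ is within $\epsilon$ of $c(\lt+\delta)$ on
$K$ whenever
\begin{equation}\label{eq:close}
\sup_K\big\{|\sigma(T^{(k)})-H^{(k)}|
+|\nabla_k\sigma(T^{(k)})-\nabla_kH^{(k)}|\big\}<\gamma,\qquad k=1,\dots,d.
\end{equation}

Apply Lemma~\ref{lem:sig} to each $H^{(k)}$, with $u=x^{(<k)}\in[-r,r]^{k-1}$ and
$t=x^{(k)}$, to obtain $q_k$. Taking $a$ large, and then $M$ large, we get
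\eqref{eq:close} for the map \eqref{eq:T} whose $k$th component has parameters
\[
w_j=1/M,\qquad a_j=a,\qquad b_j=-a\,q_k(x^{(<k)},j/M).
\]
These define a continuous function $\theta_k(\cdot)$ on $[-r,r]^{k-1}$, which is a
constant for $k=1$. Both $\sigma(S(t;\theta))$ and its $t$-derivative are uniformly
continuous on bounded sets of $(t,\theta)$. The strict inequalities
\eqref{eq:close} therefore still hold when $\theta_2(\cdot),\dots,\theta_d(\cdot)$
are replaced by sufficiently close conditional networks. The resulting flow is the
required $T_i(\cdot)$. A sigmoid network can produce the constant log-weights and
log-slopes exactly, which proves the last assertion.
\end{proof}

\end{document}
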